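# Sharp Orders of Newton-like Quadrature Methods at Nondegenerate Solutions of Hammerstein and Elliptic Equations with a Once Differentiable Nonlinearity

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study Newton-like quadrature steps, which use one residual and several first derivatives, for the equation $u+Kg(u)=f$ on a smooth bounded domain in $\mathbb R^d$. The operator $K$ gains $\sigma\ge2$ derivatives, $g'$ is $\alpha$-Hölder (only continuous if $\alpha=0$), and the solution has its natural regularity and an invertible linearization. Let $Z$ be the set where the solution takes values at which $g$ is not smooth. It must avoid the boundary unless the estimates for $K$ hold up to the boundary, as they do for the Dirichlet Laplacian.

If the solution has no critical point in $Z$, a step with a sufficiently accurate rule and a repeated corrector has every order below $1+\alpha+\sigma$ on sufficiently smooth errors. For nondegenerate critical points and $d\ge2$, the threshold is $1+\alpha+\min\{\sigma,d\}/2$. The iteration converges locally with these orders when the iterates are mollified. For Green's kernels, mollification is unnecessary if $\alpha=1$, and no one-residual step with constant coefficients has a higher worst-case order. In particular, for semilinear Dirichlet problems with Lipschitz $g'$ and solutions without critical points, the maximal worst-case R-order of such methods is exactly four.

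**Keywords:** quadrature formula; Hammerstein equation; semilinear elliptic equation; Hölder continuity; maximal order

**MSC:** 65J15; 47H30; 49M15; 35J61

## 1. Introduction

Many integral equations and boundary value problems take the Hammerstein form

$$F(u):=u+Kg(u)-f=0,\qquad u\in C(\bar\Omega).\tag{1}$$

Here $\Omega\subset\mathbb R^d$ is a smooth bounded domain, $K$ is linear, and $g\in C^1(\mathbb R)$. Then $F'(u)v=v+K[g'(u)v]$. The basic solver is Newton's method, $u_{n+1}=u_n-F'(u_n)^{-1}F(u_n)$.

Quadrature methods replace $F'(u_n)$ by an average of derivatives. Fix nodes $a_j\in[0,1]$, weights $b_j$ with $\sum_{j=1}^kb_j=1$, and an integer $m\ge1$. Define

$$y^{(0)}=u,\quad A_i=\sum_{j=1}^kb_jF'\big(u+a_j(y^{(i)}-u)\big),\quad y^{(i+1)}=u-A_i^{-1}F(u),\quad T_m(u)=y^{(m)}.\tag{2}$$

The step $T_1$ is Newton's. The step $T_2$ was studied by Frontini and Sormani [3], Darvishi and Barati [4], and Regmi, Argyros, Deep and Rathour [1]. It is called a fourth-order method in [1], but for $F(x)=x+x^2$ its order is at most three, whatever the rule. Repeating the corrector is a known way of raising the order for smooth equations [5]. Jarratt [6] and Brent [7] gave other high-order methods with one residual.

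These order results require higher derivatives, although the methods use only $F'$. The proofs without Taylor series in [8] also need more than one derivative. In [1], convergence is proved from $\omega$-continuity of $F'$ alone, and integral equations and PDEs are proposed for further work. However, when $g'$ is $\alpha$-Hölder, those estimates give only order $1+\alpha\le2$. Three questions remain:

1. Can a high order be proved under conditions on $g'$ only?
2. Which properties of the kernel and of the solution determine it?
3. What is the best order obtainable from one residual and any fixed number of derivatives?

We answer them at solutions with an invertible linearization, under the conditions $(E_1)$–$(E_4)$ below. If $K$ gains $\sigma\ge2$ derivatives, the threshold order is

$$r=\begin{cases}1+\alpha+\sigma&\text{(a) without critical points},\\ 1+\alpha+\tfrac12\min\{\sigma,d\}&\text{(b) with nondegenerate critical points and }d\ge2.\end{cases}\tag{3}$$

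Only those critical points of the solution count at whose values $g$ is not smooth. With a sufficiently accurate rule and enough repetitions, the step (2) has every order below $r$ on sufficiently smooth errors. For Green's kernels, no one-residual step with constant coefficients does better in the worst case.

The closest earlier work known to us concerns Newton's method for nonsmooth superposition operators. Ulbrich [9] obtains superlinear convergence, and orders up to two, from semismoothness. D. and G. Wachsmuth [10] show that the signum function is differentiable, as a map into a dual Sobolev space, at functions with a regular zero set, and deduce superlinear convergence.

Our integration by parts is that of the stationary phase method [11]. The principle that integration along a function regularizes a rough nonlinearity also appears in [12]. Mollifying the iterates is the device of Nash and Moser [13].

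Section 2 proves local convergence and Section 3 proves optimality. Sections 4 and 5 contain examples and concluding remarks.

## 2. Convergence I: Local

Write $h=g'$ and $s=1+\alpha$. The supremum norm is $\|\cdot\|$, and $\|\cdot\|_{k,q}$ is the norm of $W^{k,q}(\Omega)$. The notation $A\lesssim B$ means $A\le CB$ with $C$ independent of the iterate.

Let $\sigma\ge2$ be an integer and $0\le\alpha\le1$. Suppose:

**$(E_1)$** The function $h$ is continuous, and $|h(v)-h(v')|\le C|v-v'|^\alpha$ on each bounded interval. It is $C^\infty$ outside a closed set $\Sigma\subset\mathbb R$. The choice $\Sigma=\mathbb R$ is allowed.

**$(E_2)$** $F(u^*)=0$, and $F'(u^*)$ is invertible on $C(\bar\Omega)$. Moreover, $u^*\in W^{\sigma+1,q}$ for all $q<\infty$, and $u^*\in C^\kappa(\bar\Omega)$ for all $\kappa<s+\sigma$.

Set $Z=\{x\in\bar\Omega:u^*(x)\in\Sigma\}$.

**$(E_3)$** $K:L^q\to W^{\sigma,q}$ is bounded for $1<q<\infty$. There is a relatively open set $U$ with $Z\subset U\subset\bar\Omega$ such that, for $v\in W^{|\beta|,q}$ with compact support in $U$,

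$$\|K\partial^\beta v\|_{\sigma-|\beta|,q}\le C_q\|v\|_{0,q}\quad(|\beta|<\sigma),\qquad \|K\partial^\beta v\|_{0,q}\le C_q\|v\|\quad(|\beta|=\sigma,\ q>d).\tag{4}$$

**$(E_4)$** Either (a) $\nabla u^*\ne0$ on $Z$, or (b) $d\ge2$ and the Hessian of $u^*$ is invertible at every critical point in $Z$.

The number $r$ is given by (3). Throughout this section, the rule $(a_j,b_j)$ is exact on $[0,1]$ for polynomials of degree at most $N:=\sigma+1$.

We use the Sobolev embeddings and the standard inequalities [13,14]

$$\|v\|\lesssim\|v\|_{0,q}^{1-d/q}\|v\|_{1,q}^{d/q}\ \ (q>d),\qquad \|v\|_{C^1}^2\lesssim\|v\|\,\|v\|_{C^2},\qquad \|v^n\|_{k,q}\lesssim\|v\|^{n-1}\|v\|_{k,q}.\tag{5}$$

Put $e=u-u^*$, $\varepsilon=\|e\|$ and $\eta_i=y^{(i)}-u^*$. The number $\varepsilon>0$ is always assumed small. Define

$$c(\eta)=\sum_jb_jh\big(u^*+(1-a_j)e+a_j\eta\big),\qquad R(\eta)=e\Big[c(\eta)-\int_0^1h(u^*+te)\,dt\Big].$$

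Since $F(u)=e+K[e\int_0^1h(u^*+te)\,dt]$, formula (2) gives $\eta_0=e$ and

$$\eta_{i+1}=A_i^{-1}KR(\eta_i)=K\big[R(\eta_i)-c(\eta_i)\eta_{i+1}\big].\tag{6}$$

If $\|\eta_i\|\le\varepsilon$, continuity of $h$ shows that $A_i$ is close to $F'(u^*)$ and that $\|R(\eta_i)\|=o(\varepsilon)$. By induction, the step is well defined and $\|\eta_i\|\le\varepsilon$ for all $i$. The two forms of (6) give $\eta_{i+1}\in C^1$ and, for $p>d$,

$$\|\eta_{i+1}\|\lesssim\|KR(\eta_i)\|,\qquad \|\eta_{i+1}\|_{1,p}\lesssim\|KR(\eta_i)\|_{1,p}.\tag{7}$$

In the next two lemmas we also assume

$$\|e\|_{N,q}\le1\tag{8}$$

for a large $q>d$. Then $\|e\|_{C^\sigma}\lesssim1$ and $\|e\|_{C^1}\lesssim\varepsilon^{1/2}$. By compactness, $\|e\|_{C^2}\to0$ as $\varepsilon\to0$.

Fix a smooth cutoff $\chi$, equal to one near $Z$, with compact support in $U$ and close to $Z$. Let $w=u^*+te$ with $0\le t\le1$. In case (a), $|\nabla w|\gtrsim1$ near $\operatorname{supp}\chi$. In case (b), we may assume that $Z$ contains a critical point. After extending $w$ across the boundary, the inverse function theorem gives a nonempty set $P_w$ of fixed finite cardinality such that

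$$|\nabla w(x)|\gtrsim\operatorname{dist}(x,P_w)\quad\text{on }\operatorname{supp}\chi.\tag{9}$$

The first lemma bounds the effect of the quadrature error.

**Lemma 1.** *Suppose $(E_1)$–$(E_4)$ and let $\theta>0$. For all large $q$, and all $p>\max\{d,2\}$ sufficiently close to $\max\{d,2\}$, condition (8) implies*

$$\|KR(0)\|+\varepsilon\|KR(0)\|_{1,p}\lesssim\varepsilon^{r-\theta}.$$

**Proof.** *Step 1: reduction to oscillating terms.* We have $R(0)=e\int h(u^*+te)\,d\mu(t)$, where $\mu=\sum_jb_j\delta_{1-a_j}-dt|_{[0,1]}$ annihilates polynomials of degree at most $N$. Taylor's formula gives a bounded Peano kernel $k_0$ with

$$\int\xi\,d\mu=\int_0^1\xi^{(N+1)}(t)k_0(t)\,dt\qquad(\xi\in C^{N+1}[0,1]).\tag{10}$$

On $\operatorname{supp}(1-\chi)$, the arguments of $h$ stay away from $\Sigma$. Hence $\|(1-\chi)R(0)\|\lesssim\varepsilon^{N+2}\le\varepsilon^r$.

Choose $\varphi\in C_c^\infty(\mathbb R)$ with integral one and vanishing moments of orders $1,\dots,N$, and put $\varphi_\varepsilon=\varepsilon^{-1}\varphi(\cdot/\varepsilon)$. Let $h_0=h,h_1,\dots,h_N$ be successive primitives. On bounded intervals, $(E_1)$ gives

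$$|h_j-h_j*\varphi_\varepsilon|\lesssim\varepsilon^{j+\alpha},\qquad |(h*\varphi_\varepsilon)^{(l)}|\lesssim\varepsilon^{\alpha-l}\quad(l\ge1).$$

Split $h=(h-h*\varphi_\varepsilon)+h*\varphi_\varepsilon$ and apply (10) to the second part. Then $\chi R(0)$ is a sum of two integrals in $t$, against fixed finite measures, of functions $\phi_0(w)\psi$. The two choices are

$$\phi_j=\varepsilon^{-\alpha}(h_j-h_j*\varphi_\varepsilon),\quad \psi=\varepsilon^\alpha\chi e,$$

$$\phi_j=\varepsilon^{N+1-\alpha}(h*\varphi_\varepsilon)^{(N+1-j)},\quad\psi=\varepsilon^\alpha\chi e\,(e/\varepsilon)^{N+1}.$$

In both, $\phi_{j+1}'=\phi_j$, and by (5) and (8),

$$|\phi_j|\lesssim\varepsilon^j\quad(0\le j\le N),\qquad\|\psi\|\lesssim\varepsilon^s,\qquad\|\psi\|_{N,q}\lesssim\varepsilon^{s-1}.\tag{11}$$

It suffices to estimate $K[\phi_0(w)\psi]$ uniformly in $t$.

*Step 2: integration by parts.* Let $Y=\nabla w/|\nabla w|^2$. If $b$ is supported away from the critical points of $w$, then

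$$\phi_j(w)b=\operatorname{div}\big(\phi_{j+1}(w)\,bY\big)-\phi_{j+1}(w)\operatorname{div}(bY).\tag{12}$$

Applying this $\sigma$ times writes $\phi_0(w)b$ as a fixed finite linear combination of terms

$$\partial^\beta v,\qquad v=\phi_\sigma(w)\,(\partial^\gamma b)\,\Pi.\tag{13}$$

Here $\Pi$ is a product of $\sigma$ components of $Y$, which together carry $\sigma-|\beta|-|\gamma|$ derivatives.

A term $\partial^\beta v$ with $|\beta|=\sigma$ satisfies the required estimate as soon as

$$\|v\|\lesssim\varepsilon^r,\qquad\|v\|_{1,q}\lesssim\varepsilon^{r-1}.\tag{14}$$

Indeed, (4) gives $\|K\partial^\beta v\|_{0,q}\lesssim\varepsilon^r$. Applied to a first derivative of $v$, it gives $\|K\partial^\beta v\|_{1,q}\lesssim\varepsilon^{r-1}$. By (5), $\|K\partial^\beta v\|\lesssim\varepsilon^{r-d/q}$, and we take $d/q<\theta$.

*Step 3: case (a).* Take $b=\psi$. Near $\operatorname{supp}\chi$, the field $Y$ is bounded in $W^{\sigma,q}\subset C^{\sigma-1}$. Hence $\Pi$ is bounded in $W^{|\beta|+|\gamma|,q}$.

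If $\gamma=0$, then (11) gives $\|v\|_{0,q}\lesssim\varepsilon^{\sigma+s}=\varepsilon^r$. If also $|\beta|=\sigma$, it gives (14).

If $\gamma\ne0$, then $|\beta|<\sigma$, and $\tilde b=(\partial^\gamma\psi)\Pi$ satisfies $\|\tilde b\|_{|\beta|+1,q}\lesssim\varepsilon^{s-1}$. Apply (12) once more. This produces the functions $\phi_N(w)\tilde bY_i$ under $|\beta|+1$ derivatives and $\phi_N(w)\operatorname{div}(\tilde bY)$ under $|\beta|$ derivatives. Their $L^q$ norms are $O(\varepsilon^{N+s-1})=O(\varepsilon^r)$, and those of the first kind satisfy (14).

By (4), every term with fewer than $\sigma$ outer derivatives contributes $O(\varepsilon^r)$ in $W^{1,q}$. The remaining terms satisfy (14). This proves case (a).

*Step 4: case (b).* Put $D=\operatorname{dist}(\cdot,P_w)+\sqrt\varepsilon$. Let $\zeta$ equal one within distance $\sqrt\varepsilon$ of $P_w$ and vanish beyond distance $2\sqrt\varepsilon$, with $|\partial^\gamma\zeta|\lesssim\varepsilon^{-|\gamma|/2}$. Apply (13) to $b=(1-\zeta)\psi$. For $|\gamma|\le\sigma$, on the support of $b$, relations (5), (9) and (11) give

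$$|\partial^\gamma b|\lesssim\varepsilon^{s-|\gamma|/2},\qquad|\partial^\gamma Y|\lesssim D^{-1}\varepsilon^{-|\gamma|/2}\,(1+|\nabla^Nw|).$$

The last factor is needed only when $|\gamma|=\sigma$. Thus, with $l=|\beta|$,

$$|v|\lesssim\varepsilon^{s+l/2}\,(\sqrt\varepsilon/D)^\sigma\,(1+|\nabla^Nw|),\tag{15}$$

where the last factor is needed only when $l=0$. The omitted part $\phi_0(w)\zeta\psi$ also satisfies (15) with $l=0$.

For $l=\sigma$ we get $\|v\|\lesssim\varepsilon^{s+\sigma/2}\le\varepsilon^r$. One differentiation of $v$ costs at most a factor $\varepsilon^{-1}$, so (14) holds.

For $l<\sigma$, set $n_l=\min\{\sigma-l,d\}$ and choose $p_l>1$ with $n_l-\theta<d/p_l<n_l$. Take $q>p_l$ and define $\tilde p$ by $1/\tilde p=1/p_l-1/q$. Since $\sigma\tilde p>d$, we have $\|(\sqrt\varepsilon/D)^\sigma\|_{0,\tilde p}\lesssim\varepsilon^{d/(2\tilde p)}$. Hölder's inequality and (4) yield

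$$\|K\partial^\beta v\|_{\sigma-l,p_l}\lesssim\varepsilon^{s+(l+n_l)/2-\theta}\le\varepsilon^{r-\theta}.$$

Finally, $\sigma-l-d/p_l>0$, so $W^{\sigma-l,p_l}\subset W^{1,p}\subset C(\bar\Omega)$ for $p>d$ close to $d$. $\square$

The second lemma bounds the effect of inaccurate nodes.

**Lemma 2.** *Suppose $(E_1)$–$(E_4)$ and (8), and let $\theta>0$. For $p>\max\{d,2\}$ sufficiently close to $\max\{d,2\}$, and for $\eta\in C^1(\bar\Omega)$ with $\|\eta\|\le\varepsilon$,*

$$\|K[R(\eta)-R(0)]\|_{1,p}\lesssim\varepsilon^{-\theta}\big(\varepsilon^{1/2}\|\eta\|+\varepsilon\|\eta\|_{1,p}+\varepsilon^r\big).$$

**Proof.** The difference is a linear combination of terms $eH$, where $H=h(w+a\eta)-h(w)$, $a=a_j$ and $w=u^*+(1-a)e$. By $(E_1)$, $\|(1-\chi)eH\|\lesssim\varepsilon\|\eta\|$. Set

$$G=g(w+a\eta)-g(w),\qquad V=(|\nabla w|^2+\varepsilon^r)^{-1},\qquad X=\chi V\nabla w.$$

Then $\chi=X\cdot\nabla w+\varepsilon^r\chi V$ and $\nabla G=H\nabla w+a\,h(w+a\eta)\nabla\eta$. Therefore

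$$\chi eH=\operatorname{div}(eGX)-G\operatorname{div}(eX)-a\,e\,h(w+a\eta)X\cdot\nabla\eta+\varepsilon^r\chi VeH.\tag{16}$$

We have $|G|\lesssim\|\eta\|$, $|X|\lesssim V^{1/2}\lesssim V$ and $|\operatorname{div}X|\lesssim V$. Let $\Gamma=1+\|V\|_{L^{p/2}(\operatorname{supp}\chi)}$. Then $\|eGX\|_{0,p}\lesssim\Gamma\varepsilon\|\eta\|$. The last three terms of (16) have $L^{p/2}$ norm at most

$$C\,\Gamma\big(\varepsilon^{1/2}\|\eta\|+\varepsilon\|\eta\|_{1,p}+\varepsilon^r\big).$$

Apply (4) to the first term, and use $K:L^{p/2}\to W^{2,p/2}\subset W^{1,p}$ for the others. In case (a), $\Gamma\lesssim1$. In case (b), (9) gives $\Gamma\lesssim\varepsilon^{-r(1-d/p)}\le\varepsilon^{-\theta}$ for $p$ close to $d$. $\square$

**Theorem 1.** *Suppose that $(E_1)$–$(E_4)$ hold and that the rule is exact to degree $\sigma+1$. Let $1<\rho<r$. Suppose that $m\ge2r$, or that $\alpha=1$ and $m\ge\rho-1$. Then there are $q<\infty$, $\varepsilon_0>0$ and $C$ such that*

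$$\|T_m(u)-u^*\|\le C\|u-u^*\|^\rho\tag{17}$$

*whenever $\|u-u^*\|\le\varepsilon_0$ and $\|u-u^*\|_{\sigma+1,q}\le1$.*

**Proof.** Choose $\theta>0$ with $r-2\theta\ge\rho$ and $(2r+1)(\frac12-\theta)\ge r$. Put $B=\varepsilon^{r-\theta}$ and $\lambda=\varepsilon^{1/2-\theta}$. By (7) and the lemmas,

$$\|\eta_{i+1}\|_{1,p}\lesssim B/\varepsilon+\lambda\|\eta_i\|_{1,p},\qquad\|\eta_{i+1}\|\lesssim B+\lambda\|\eta_i\|+\varepsilon^{1-\theta}\|\eta_i\|_{1,p}.$$

Since $\|\eta_0\|_{C^1}\lesssim\lambda$, induction gives

$$\|\eta_i\|_{1,p}\lesssim B/\varepsilon+\lambda^{i+1},\qquad\|\eta_i\|\lesssim\varepsilon^{-\theta}B+\lambda^{i+1}.$$

This proves (17) for $m\ge2r$. If $\alpha=1$, then $\|R(\eta)-R(0)\|\lesssim\varepsilon\|\eta\|$. Hence $\|\eta_{i+1}\|\lesssim B+\varepsilon\|\eta_i\|$, and $\|\eta_m\|\lesssim B+\varepsilon^{m+1}$. $\square$

**Remark 1.** For fixed $K$, $u^*$ and $\Sigma$, the constants depend on $h$ only through its local bounds in $(E_1)$, its modulus of continuity, and $\|F'(u^*)^{-1}\|$.

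To iterate (17), we must preserve (8). Let $S_\delta$ consist of a higher-order reflection across $\partial\Omega$, followed by convolution at scale $\delta$ with a $C_c^\infty$ function of integral one whose moments of orders $1,\dots,N$ vanish. Put $S_0=I$. This operator is uniformly bounded in the supremum norm. By $(E_2)$, for $\kappa<s+\sigma$ and $\delta\to0$,

$$\|S_\delta v\|_{N,q}\lesssim\delta^{-N}\|v\|,\qquad\|S_\delta u^*-u^*\|\lesssim\delta^\kappa,\qquad\|S_\delta u^*-u^*\|_{N,q}\to0.\tag{18}$$

**Theorem 2.** *Suppose that $(E_1)$–$(E_4)$ hold, that the rule is exact to degree $\sigma+1$, and that $m\ge2r$. Let $1<\rho<\nu(s+\sigma)<r$, and define*

$$u_{n+1}=S_{\delta_n}T_m(u_n),\qquad\delta_n=\|T_m(u_n)-u_n\|^\nu.$$

*For some $q<\infty$ and all $u_0$ near $u^*$ in $W^{\sigma+1,q}$, the sequence converges uniformly to $u^*$, with $\|u_{n+1}-u^*\|\le C\|u_n-u^*\|^\rho$.*

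**Proof.** Use Theorem 1 with an exponent $\rho'\in(\nu(s+\sigma),r)$. If $u_n$ satisfies its assumptions and $\varepsilon=\|u_n-u^*\|$, then $\delta_n$ is comparable to $\varepsilon^\nu$. Write

$$u_{n+1}-u^*=S_{\delta_n}(T_m(u_n)-u^*)+(S_{\delta_n}u^*-u^*).$$

By (18) with $\kappa=\rho/\nu$, the supremum norm of this error is $O(\varepsilon^\rho)$. Its $W^{N,q}$ norm is $O(\varepsilon^{\rho'-\nu N})+o(1)$, which tends to zero because $N\le s+\sigma$. Thus the assumptions hold again for $u_{n+1}$, and induction applies. $\square$

**Theorem 3.** *Suppose the hypotheses of Theorem 1 hold with $\alpha=1$ and $m\ge\rho-1$. Suppose also that $K:W^{1,q}\to W^{\sigma+1,q}$ is bounded for $1<q<\infty$. For all $u_0$ near $u^*$ in $C(\bar\Omega)$, the iteration $u_{n+1}=T_m(u_n)$ converges to $u^*$, with $\|u_{n+1}-u^*\|\le C\|u_n-u^*\|^\rho$ for $n\ge2$.*

**Proof.** Without using (8), identity (6) gives $\|\eta_i\|_{C^1}\lesssim\varepsilon^2$ for $i\ge1$. Hence the sequence converges, and its errors are small in $C^1$ for $n\ge1$.

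If $e$ is small in $C^1$, the functions $c(\eta_i)$ and $h(u^*+te)$ are uniformly Lipschitz. The second form of (6) then gives $\|\eta_m\|_{N,q}\lesssim\|e\|_{C^1}$. So (8) holds for $n\ge2$, and Theorem 1 applies. $\square$

## 3. Convergence II: Optimality

A *one-residual step* $\Phi$ is a fixed finite procedure of the following kind. It starts from the vector $z_0=-F'(u)^{-1}F(u)$ and forms new vectors by two operations:

- taking a linear combination of earlier vectors with constant real coefficients;
- replacing an earlier vector $z$ by $A^{-1}Bz$. Each of $A$ and $B$ is a linear combination, with constant coefficients of sum one, of derivatives $F'(u+z')$, where $z'$ is zero or an earlier vector.

The output is $\Phi(u)=u+z$, where $z$ is the last vector.

This class contains (2) for all rules and all $m$. It contains every explicit Runge–Kutta discretization of the Newton path $\dot y=-F'(y)^{-1}F(u)$. It also contains Jarratt's step $u+A^{-1}Bz_0$, where $y=u+\frac23z_0$, $A=\frac32F'(y)-\frac12F'(u)$ and $B=\frac34F'(y)+\frac14F'(u)$.

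**Lemma 3.** *Suppose that $K$ is bounded on $C(\bar\Omega)$, that $h$ is locally $\alpha$-Hölder with $0<\alpha\le1$, and that $F'(u^*)$ is invertible at the solution $u^*$. For each vector $z$ of a one-residual step there are a number $\lambda$ and a measure $\mu$, depending only on the procedure, such that*

$$F'(u^*)(z+\lambda e)=K\Big[e\int h(u^*+te)\,d\mu(t)+E\Big],\qquad\|E\|\lesssim\varepsilon^{s+\alpha^2}.\tag{19}$$

*The measure $\mu$ has total mass zero, and $\mu+\lambda\,dt|_{[0,1]}$ has finite support. The function $E$ vanishes at every $x$ for which $h=0$ on $[u^*(x)-C\varepsilon,u^*(x)+C\varepsilon]$.*

**Proof.** Since $\mu$ has mass zero, (19) implies $z=-\lambda e+O(\varepsilon^s)$. For $z_0$, identity (6) gives (19) with $\lambda=1$, $\mu=\delta_1-dt|_{[0,1]}$ and $E=(h(u^*)-h(u))(z_0+e)$. Linear combinations preserve all the assertions.

Let $\tilde z=A^{-1}Bz$. Write $A=F'(u^*)+Kc_A$ and $B=F'(u^*)+Kc_B$, where $c_A,c_B=O(\varepsilon^\alpha)$ act by multiplication. By induction, each node has the form $u^*+(1-\lambda')e+O(\varepsilon^s)$. Hence

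$$c_B-c_A=\int h(u^*+te)\,d\mu'(t)+O(\varepsilon^{s\alpha})$$

for a fixed finitely supported measure $\mu'$ of mass zero. Moreover,

$$F'(u^*)(\tilde z-z)=K[c_Bz-c_A\tilde z].$$

It follows that $\tilde z=z+O(\varepsilon^s)$, and so the bracket equals $-\lambda e(c_B-c_A)+O(\varepsilon^{s+\alpha})$. This proves (19) for $\tilde z$, with the same $\lambda$ and the measure $\mu-\lambda\mu'$. Every added term vanishes where $h$ vanishes as stated. $\square$

Suppose:

**$(H_1)$** $K$ is bounded on $C(\bar\Omega)$, and $\mathcal LKv=v$ in $\Omega$ in the sense of distributions. Here $\mathcal L$ is a differential operator of order $\sigma$ with coefficients in $C^\infty(\bar\Omega)$.

**$(H_2)$** $\tau\in(0,1)\cup(1,\frac43)$, $\alpha=\min\{\tau,1\}$, and $h$ is locally $\alpha$-Hölder. Near a compact interval $J$, it is a nonzero constant multiple of the $\alpha$-Hölder function

$$\mathcal W(v)=\sum_{j\ge0}2^{-j\tau}\cos(2^jv).$$

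**$(H_3)$** The solution $u^*$ belongs to $C^\infty(\bar\Omega)$, and $F'(u^*)$ is invertible.

**Theorem 4.** *Suppose $(H_1)$–$(H_3)$. For every one-residual step $\Phi$ there is $c_0>0$ such that the following hold for small $\varepsilon>0$.*

*(a) Suppose $\nabla u^*\ne0$ on $(u^*)^{-1}(J)$. If $\|e\|_{C^{3/2}}\le1$ and $|e|$ attains its maximum $\varepsilon$ on that set, then*

$$\|\Phi(u^*+e)-u^*\|\ge c_0\,\varepsilon^{1+\tau+\sigma}.$$

*(b) If $u^*$ has a nondegenerate interior critical point with value in $J$, then*

$$\|\Phi(u^*+\varepsilon)-u^*\|\ge c_0\,\varepsilon^{1+\tau+\sigma/2}.$$

**Proof.** Let $e_+=\Phi(u^*+e)-u^*$, with $e\equiv\varepsilon$ in (b), and apply Lemma 3 to the last vector. If $\lambda\ne1$, then $\|e_+\|\gtrsim\varepsilon$ and we are done. Let $\lambda=1$. Then $\mu\ne0$, since its absolutely continuous part is $-dt|_{[0,1]}$. Applying $\mathcal L$ to (19) gives

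$$(\mathcal L+h(u^*))e_+=e\int h(u^*+te)\,d\mu(t)+E,\qquad\|E\|=o(\varepsilon^{1+\tau}).\tag{20}$$

In (a), let $x_0$ be the given maximum point of $|e|$, and set $\ell=\varepsilon$ and $Q(\xi)=\nabla u^*(x_0)\cdot\xi$. In (b), let $x_0$ be the critical point, and set $\ell=\sqrt\varepsilon$ and $Q(\xi)=\frac12\nabla^2u^*(x_0)[\xi,\xi]$.

Suppose the assertion fails. Then $\|e_+\|=o(\varepsilon^{1+\tau}\ell^\sigma)$ along a sequence with $\varepsilon\to0$. Pass to a subsequence along which the sign of $e(x_0)$ is constant, $x_0$ converges, and $Q\to Q_\infty\ne0$. There is an open half-space $\mathbb H$ whose compact subsets eventually lie in $(\Omega-x_0)/\ell$.

Interpolation gives $\|e\|_{C^1}\lesssim\varepsilon^{1/3}$. Thus, at $x=x_0+\ell\xi$ with $\xi$ bounded, in both cases

$$e(x)=\pm\varepsilon+O(\varepsilon^{4/3}),\qquad u^*(x)=u^*(x_0)+\varepsilon Q(\xi)+O(\varepsilon^{4/3}).$$

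Since $\mu$ has mass zero, these remainders change the right side of (20) by $O(\varepsilon^{1+4\alpha/3})=o(\varepsilon^{1+\tau})$. Define

$$\Psi_\varepsilon(y)=\varepsilon^{-\tau}\int\mathcal W\big(u^*(x_0)+\varepsilon(y\pm t)\big)\,d\mu(t).$$

Test (20) against $\ell^{-d}\zeta((x-x_0)/\ell)$ with $\zeta\in C_c^\infty(\mathbb H)$. The left side gives $O(\ell^{-\sigma}\|e_+\|)=o(\varepsilon^{1+\tau})$. Therefore

$$\Psi_\varepsilon\circ Q\to0\quad\text{in the sense of distributions on }\mathbb H.\tag{21}$$

Let $\hat\mu(\omega)=\int e^{i\omega t}d\mu(t)$. This function is entire, and $|\hat\mu(\omega)|\lesssim\min\{1,|\omega|\}$ for real $\omega$. The series $\Psi_\varepsilon$ has the frequencies $2^j\varepsilon$. Its term of frequency $\omega$ contributes at most $C\omega^{-\tau}\min\{1,\omega\}\min\{1,\omega|y|\}$ to $\Psi_\varepsilon(y)-\Psi_\varepsilon(0)$. This bound is summable over dyadic $\omega$, because $0<\tau<2$.

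By a diagonal argument, a subsequence of $\Psi_\varepsilon-\Psi_\varepsilon(0)$ therefore converges locally uniformly to

$$\Psi(y)=\sum_{l\in\mathbb Z}\omega_l^{-\tau}\operatorname{Re}\big[e^{i\vartheta_l}\hat\mu(\pm\omega_l)(e^{i\omega_ly}-1)\big],\qquad\omega_l=2^l\omega_0,$$

with $\omega_0\in[1,2]$ and real phases $\vartheta_l$. By (21), $\Psi$ is constant on $Q_\infty(\mathbb H)$, which contains a half-line.

For each $y_0$, the function $\Psi(y+y_0)-\Psi(y)$ is thus an absolutely convergent trigonometric series that vanishes on a half-line. Averaging it against $e^{-i\omega_ly}$ along that half-line gives $\hat\mu(\pm\omega_l)(e^{i\omega_ly_0}-1)=0$. Since $y_0$ is arbitrary, $\hat\mu(\pm\omega_l)=0$ for all $l$. These zeros accumulate at the origin, so $\mu=0$. This is a contradiction. $\square$

**Proposition 1.** *Suppose $K$ satisfies $(H_1)$, and $(E_3)$ with $U=\Omega$. Let $0\le\alpha\le1$, and consider case (a) of (3), or case (b) with $\sigma\le d$. For every $\rho>r$ there is an equation satisfying $(E_1)$–$(E_4)$ for which no one-residual step satisfies the conclusion of Theorem 1.*

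**Proof.** Take $\tau=\alpha$ if $0<\alpha<1$, and $\tau$ slightly larger than $\alpha$ otherwise. Take $u^*=|x-x_1|^2$ with $x_1\in\Omega$. Let $h$ be a small multiple of $\mathcal W$ times a smooth cutoff equal to one near $J$, and let $\Sigma$ be the support of the cutoff.

In case (a), choose $\Sigma$ to consist of small positive numbers. In case (b), choose $J$ and $\Sigma$ to be small intervals around zero. Put $f=u^*+Kg(u^*)$. Then $Z\subset\Omega$, and $F'(u^*)$ is invertible because $h$ is small. Apply Theorem 4 with $e\equiv\varepsilon$. $\square$

The remaining case, (b) with $\sigma>d$, is treated in Example 3.

## 4. Examples

**Example 1.** Consider the problem

$$-\Delta u+g(u)=f_0\ \text{ in }\Omega,\qquad u=f_1\ \text{ on }\partial\Omega,\tag{22}$$

with $f_0\in C^{1,\alpha}(\bar\Omega)$ and $f_1$ smooth. It has the form (1), with $K$ the inverse of the Dirichlet Laplacian and $\sigma=2$. Elliptic regularity [15] gives the regularity in $(E_2)$ and the extra hypothesis of Theorem 3.

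Condition $(E_3)$ holds with $U=\bar\Omega$. For $|\beta|\le1$, it consists of the usual $W^{2,q}$ and $W^{1,q}$ estimates [15,16]. For $|\beta|=2$, let $\xi\in L^{q'}$ and $\zeta=K\xi$. Since $\zeta$ vanishes on the boundary,

$$\int_\Omega\xi\,K\partial_i\partial_jv=\int_\Omega v\,\partial_i\partial_j\zeta-\int_{\partial\Omega}v\,n_j\,\partial_i\zeta,$$

where $n$ is the outer normal. By the trace theorem, the right side is $O(\|v\|\,\|\xi\|_{0,q'})$. Hence $\Sigma=\mathbb R$ is allowed, and $g$ need not have a second derivative anywhere.

At a solution with invertible linearization, the sharp thresholds for one step are as follows.

| Solution | $g'$ continuous | $g'$ $\alpha$-Hölder | $g'$ Lipschitz |
|---|---|---|---|
| No critical point in $Z$ | $3$ | $3+\alpha$ | $4$ |
| Nondegenerate critical points, $d\ge2$ | $2$ | $2+\alpha$ | $3$ |

Simpson's rule and the two-point Gauss rule are accurate enough. If $g'$ is Lipschitz and $Z$ contains no critical point, Theorem 3 shows that $u_{n+1}=T_3(u_n)$ has R-order at least four, in the sense of [2]. This is the method of [1] with its corrector applied once more.

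No one-residual method can guarantee a higher R-order on this class. Take $u^*$ equal to the first coordinate function, $f_0=g(u^*)$, and $h$ a small multiple of $\mathcal W$ with $\tau>1$ close to one. Let $J$ contain the range of $u^*$. Consider any sequence $u_{n+1}=\Phi(u_n)$ that converges to $u^*$ without reaching it.

If $\lambda\ne1$ in Lemma 3, the convergence is at best linear. If $\lambda=1$, then (19) shows that the errors tend to zero in $W^{2,2d}\subset C^{3/2}$. Theorem 4(a) then applies at every late step, so the R-order is at most $3+\tau$. The maximal worst-case R-order is therefore exactly four.

**Example 2.** Suppose that $K$ and its adjoint both map $L^q$ boundedly to $W^{\sigma,q}$ for all $1<q<\infty$. Duality and complex interpolation [17] show that $K$ maps $(W^{l,q'})^*$ to $W^{\sigma-l,q}$ for $0\le l\le\sigma$. Hence $(E_3)$ holds with $U=\Omega$. It is then enough that $g$ be smooth near the boundary values of $u^*$.

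This covers the square of the Dirichlet Green operator, that is, the hinged plate equation, with $\sigma=4$. In case (a), its threshold is $5+\alpha$. It also covers every $C^\infty$ kernel, with $\sigma$ arbitrary.

For instance, take the kernel of Example 3 in [1]:

$$F(u)(x)=u(x)-\int_0^1xt\,g(u(t))\,dt-f(x).$$

Let $g'$ be any continuous function that is smooth near $\pm\frac12$ and satisfies $|g'|<3$. Choose the affine function $f$ for which $u^*(x)=x-\frac12$. Then $F'(u^*)$ is invertible, because $|\int_0^1t^2g'(u^*(t))\,dt|<1$. Theorem 2 provides methods of arbitrarily high order with one residual per step.

**Example 3.** Let $K$ be as in Proposition 1, with $\sigma>d\ge2$, $0\in\Omega$ and $0<\alpha\le1$. Take

$$u^*=|x|^2,\qquad h(v)=\varepsilon^\alpha H(v/\varepsilon),\qquad e\equiv\varepsilon,$$

where $H\in C_c^\infty(\mathbb R)$. With $\Sigma$ a fixed small interval around zero, the constants of Theorem 1 and Lemma 3 are uniform over this family.

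Let $\Phi$ be a one-residual step. As before, we may assume $\lambda=1$. Apply $\mathcal L$ to (19). The resulting right side is supported in a ball of radius $O(\sqrt\varepsilon)$. Testing against a fixed function in $C_c^\infty(\Omega)$ equal to one near the origin gives

$$\|\Phi(u^*+\varepsilon)-u^*\|\gtrsim\varepsilon^{s+d/2}\big(|I|-o(1)\big),\qquad I=\int_{\mathbb R^d}\int H(|\xi|^2+t)\,d\mu(t)\,d\xi.$$

Up to a positive factor, $I$ is the integral of $H$ against $\mu*y_+^{d/2-1}$. This convolution is not zero, because its Laplace transform is a product of two nonzero analytic functions. So $H$ can be chosen with $I\ne0$.

Hence no exponent above $1+\alpha+d/2$ holds with the uniformity of Remark 1. The case $\alpha=0$ follows by taking a small positive Hölder exponent.

## 5. Concluding Remarks

Under $(E_1)$–$(E_4)$, smoothing by the kernel replaces the missing derivatives of the nonlinearity. Each derivative gained by $K$ adds one to the attainable order when $Z$ contains no critical point. With nondegenerate critical points it adds one half, up to a total of $d/2$. For Green's kernels, these thresholds are sharp over all one-residual steps.

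The results have three limitations. The optimality statements do not cover steps with variable coefficients or subsequent mollification, and we have not shown that the mollification in Theorem 2 is necessary for $\alpha<1$. We count residuals rather than linear solves, so no gain in running time over Newton's method is claimed. Finally, the iterations are performed in function space, and estimates uniform under discretization remain to be proved.
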